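\documentclass[11pt,letterpaper]{article}
\usepackage[height=8.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NU}{\mathsf{NU}}
\newcommand{\DFT}{\mathsf{DFT}}

\title{Nonuniform Fourier Transforms at the Cost of One FFT using Regularized Sampling and One-Dimensional Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

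\begin{abstract}
The nonuniform fast Fourier transform (NUFFT) evaluates a trigonometric polynomial with $N$ coefficients at $M$ arbitrary points of a $d$-dimensional torus. Its standard cost at accuracy $\varepsilon$ is $\mathcal{O}(N\log N+M\log^d(1/\varepsilon))$, and no choice of window removes the exponent $d$. In this work, we show that this exponent is not intrinsic to the transform. In every fixed dimension and for every set of points, the transform has a linear circuit made of one ordinary discrete Fourier transform of size $N$ and $\mathcal{O}((N+M)(\log\log(N/\varepsilon))^2)$ further gates. We then give a deterministic algorithm on $w$-bit words, with all preprocessing counted, whose overhead per point is $\mathcal{O}(w^\eta)$ for any fixed $\eta>0$. For $M=N$ and polynomially small $\varepsilon$, both results lower the cost from $N\log^dN$ to $N\log N$. The proofs use regularized sampling to transfer the problem to small tori, on which many points are evaluated at once.
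\end{abstract}

\paragraph{Key words:} nonuniform fast Fourier transform, regularized sampling, multipoint evaluation, linear circuit, curse of dimensionality

\section{Introduction}

The nonuniform fast Fourier transform (NUFFT) extends the FFT to data that do not lie on a grid \cite{DR,Beylkin,Steidl}. It is a basic routine in medical imaging \cite{FS,GL}, radio interferometry \cite{IDG}, and the summation of electrostatic interactions \cite{BTK}. The prevailing method, called gridding, performs an FFT on an oversampled grid and then interpolates each of the $M$ points from its neighbors. With $N$ Fourier modes in dimension $d$, it reaches accuracy $\varepsilon$ in
\begin{equation}\label{eq:classical}
\mathcal{O}\big(N\log N+M\log^d(1/\varepsilon)\big)
\end{equation}
operations. We refer to \cite{Barnett,BMK} for accounts of the method and its analysis.

The second term in \eqref{eq:classical} is a curse of dimensionality. If $M=N$ and $\varepsilon$ is a negative power of $N$, then a three-dimensional NUFFT costs $N\log^3N$, whereas the FFT costs $N\log N$ in every dimension. Better windows \cite{FS,Barnett,PT} improve the constant, but they cannot change the exponent (Proposition~\ref{prop:barrier}). One is led to ask whether arbitrary points are inherently more expensive than a grid when $d\geq2$. To our knowledge, this question has remained open.

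The closest earlier result is due to Reif \cite{Reif}. For $d=1$, he combined local polynomial approximation with fast univariate evaluation \cite{BM}, and obtained an amortized cost of $\mathcal{O}((\log\log(1/\varepsilon))^2)$ exact operations per point for sufficiently many fixed points. Moroz \cite{Moroz} used local approximations to bound the bit complexity of univariate evaluation. The low-rank method of \cite{RT} uses a number of FFTs that grows with the accuracy and the dimension. Image-domain gridding \cite{IDG} divides a two-dimensional transform into small ones, which it computes by direct summation. For polynomials in several variables, exact evaluation in quasi-linear time after precomputation was achieved in \cite{NRS,HL1,HL2}, with more logarithmic factors than the FFT. Finally, building on \cite{KU}, the algorithm of \cite{GHHKS} takes $((N+M)\log(1/\varepsilon))^{1+o(1)}$ bit operations. There the $o(1)$ also applies to $N$, so this bound does not improve on \eqref{eq:classical} at polynomial accuracy.

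We answer the question by adapting the approach of Neuman and Bramburger \cite{NB} to the transferability of graph neural networks. They multiply a periodic sampling kernel by a Gaussian window, so that a bandlimited signal is represented locally with its samples as weights, and the size of the representation is governed by the accuracy and not by the size of the graph. They also replace the $d$-dimensional features of the vertices by equally spaced labels in $[0,1]$. We use the first device to transfer a large transform to tori of polylogarithmic size. On each small torus we use the second: the points receive equally spaced labels, their coordinates are gradually exchanged for these labels, and a one-dimensional FFT returns all of the values.

Several other ingredients come from earlier work. Gaussian regularization of the Shannon series was analyzed in \cite{Qian}, and sharp rates for local recovery are given in \cite{HZ}. Our exchange of coordinates for labels adapts the reshaping of bivariate polynomials by Neiger, Rosenkilde, and Solomatov \cite{NRS}. In finite precision we replace that step by the repeated modular reduction of Kedlaya and Umans \cite{KU}, which was applied to numerical evaluation in \cite{GHHKS}.

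Our contributions are the following:
\begin{enumerate}
\item We prove a sampling theorem that represents a bandlimited signal, cell by cell, by trigonometric polynomials of low degree. The oversampling factor may tend to one.
\item We show that the NUFFT has a linear circuit consisting of one discrete Fourier transform (DFT) of the same size and $\mathcal{O}((N+M)(\log\log(N/\varepsilon))^2)$ further gates. This extends Reif's bound to every fixed dimension and identifies the leading term.
\item We give a deterministic finite-precision algorithm with no advance knowledge of the points. For $M\leq N$ and polynomial accuracy, it takes $\mathcal{O}(N\log N)$ word operations in every fixed dimension.
\end{enumerate}

Section~\ref{sec:prelim} defines the transform, the models of computation, and our sampling operator. Section~\ref{sec:results} states the results, whose consequences are discussed in Subsection~\ref{sec:ramifications}. The three theorems are proved in Sections~\ref{sec:proofsamp}, \ref{sec:prooflinear}, and~\ref{sec:proofword}. Section~\ref{sec:discussion} lists the questions that remain, and Appendix~\ref{sec:appendix} proves the auxiliary statements of Section~\ref{sec:prelim}.

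\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. We write $\e(t):=e^{2\pi\mathrm{i}t}$, $[B]:=\{0,\dots,B-1\}$, and $\mathbf{1}:=(1,\dots,1)\in\Z^d$. For $y\in\C^d$ and a multi-index $l$, we set $y^l:=y_1^{l_1}\cdots y_d^{l_d}$. Two vectors or matrices are \emph{within} $\varepsilon$ of each other if corresponding entries differ by at most $\varepsilon$. For matrices this is the $\ell^1\to\ell^\infty$ error used in the NUFFT literature \cite{Barnett}. The letter $C$ stands for a constant whose value may change between occurrences. It is absolute unless we say otherwise.

\subsection{Nonuniform Fourier transforms}

Let $K\geq2$ be even, and put
\[
I_K:=\{-K/2,\dots,K/2-1\}^d,\qquad N:=K^d.
\]
To a list $X=(x_1,\dots,x_M)$ of \emph{nodes} in $[0,1)^d$ we attach the matrix
\[
E_X:=\big[\e(k\cdot x_j)\big]_{1\leq j\leq M,\ k\in I_K}.
\]
The \emph{type 2 transform} is $c\mapsto E_Xc$. It evaluates $f(x)=\sum_{k\in I_K}c_k\e(k\cdot x)$ at the nodes. The \emph{type 1 transform} is multiplication by $E_X^\top$. The DFT is the type 2 transform for the $N$ nodes $\nu/K$, $\nu\in[K]^d$. We make no assumption on the nodes, which may cluster or coincide.

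Consider a gridding scheme with oversampling factor $\sigma\geq1$ and a window of width $W$. All nodes in one grid cell are computed from the same $(W+1)^d$ grid values, so the corresponding rows have rank at most $(W+1)^d$. The following elementary bound, proved in Appendix~\ref{sec:appendix}, therefore applies to every window.

\begin{proposition}\label{prop:barrier}
Let $\sigma\geq1$, and let $r\leq K$ be a positive integer with $(\sigma r^2)^{rd}\varepsilon<1$. There is a list $X$ of $r^d$ nodes in $[0,1/(\sigma K))^d$ such that every matrix within $\varepsilon$ of $E_X$ has rank $r^d$.
\end{proposition}

For fixed $d,\sigma$ and $K\geq\log(1/\varepsilon)$, the window must thus cover on the order of $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^d$ grid points or more.

\subsection{Linear circuits}

A \emph{linear circuit} is a sequence of gates. Each gate forms $\alpha u+\beta v$, where $u,v$ are inputs or earlier gates and $\alpha,\beta\in\C$ are constants. Some of the inputs and gates are marked as outputs, so the circuit computes a matrix. Its \emph{size} is the number of gates. The constants may depend on the nodes, as the stored weights of a gridding scheme do.

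\begin{definition}
We denote by $\NU(K,M,\varepsilon)$ the least $S$ such that, for every list $X$ of $M$ nodes, some linear circuit of size at most $S$ computes a matrix within $\varepsilon$ of $E_X$. We denote by $\DFT(K,\varepsilon)$ the least size of a linear circuit that computes a matrix within $\varepsilon$ of the DFT.
\end{definition}

We use three classical facts; see \cite[Chapters 2 and 13]{BCS}.
\begin{enumerate}[(F1)]
\item A DFT on a box of $V$ points whose sides are powers of two has a circuit of size $V\log V$. For general $K$ we have $\DFT(K,0)\leq CN\log N$.
\item Multiplication by a fixed multivariate polynomial has a circuit of size $CV\log V$, if the exponents of the product lie in a box of $V\geq2$ points. This follows from Kronecker substitution and (F1).
\item If an $M\times N$ matrix has a circuit of size $S$, then its transpose has one of size at most $S+M+N$.
\end{enumerate}

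\subsection{Finite precision}

Our second model is the word RAM. Its registers hold $\mathcal{O}(w)$ bits, where $w$ is a power of two. Addition, subtraction, multiplication, comparison, shifts, bitwise operations, and memory access each take one step. Real and imaginary parts are stored in fixed point.

Parts of our algorithm are described as Boolean circuits, whose size counts inputs, outputs, and gates of fan-in two. The next two statements are standard, and we justify them in Appendix~\ref{sec:appendix}.

\begin{proposition}\label{prop:boolean}
Each task below has a Boolean circuit of size $Cs\log^Cs$ that can be constructed in time $Cs^C$. Here $s\geq2$ is the total bit length of the inputs, outputs, and parameters.
\begin{enumerate}[(a)]
\item Multiply two integers, or divide them with remainder.
\item Reduce an integer modulo each prime in a fixed list, or recover it modulo their product from these residues.
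\item Compute $\e(\theta)$ to a prescribed number of bits, for $\theta\in[0,1)$.
\item Given a table $(\tau_z)$ and addresses $(z_j)$, return $(\tau_{z_j})$. Given addresses $(z_j)$ and integers $(v_j)$, return the table $\big(\sum_{j:z_j=z}v_j\big)_z$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:slice}
A word RAM can evaluate a given Boolean circuit of size $S\geq w$ on $Q$ inputs, each stored in consecutive $w$-bit words, in $\mathcal{O}((Q/w+1)S\log w)$ steps.
\end{lemma}

\subsection{A sampling operator on small tori}\label{sec:operator}

Let $n\geq\max\{4,d\}$ be a power of two, and put $L:=4n^3$. We define
\begin{equation}\label{eq:kernel}
g(t):=n^2e^{-\pi n^4t^2},\qquad
\mu(\xi):=\int_{\xi-1/2}^{\xi+1/2}g(t)\,\mathrm{d}t,\qquad
\varphi(u):=\frac1L\sum_{l=-L}^{L-1}\mu\Big(\frac lL\Big)\e\Big(\frac{lu}L\Big).
\end{equation}
Since $g$ is a probability density,
\begin{equation}\label{eq:partition}
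0\leq\mu\leq1\quad\text{and}\quad\sum_{l\in\Z}\mu(\xi+l)=1,\qquad\forall\xi\in\R.
\end{equation}
It follows that $\sum_{l\in\Z}\mu(l/L)=L$, and hence $|\varphi|\leq1$.

For $a\in(L/2)\Z^d$, we define a \emph{cell} and its \emph{patch} by
\[
\mathcal{C}_a:=a+[0,L/2)^d,\qquad J_a:=a+\{-L/4,\dots,3L/4-1\}^d.
\]
The cells partition $\R^d$. For a sequence $v=(v_\nu)_{\nu\in\Z^d}$ of samples, we set
\begin{equation}\label{eq:R}
\mathcal{R}v(u):=\sum_{\nu\in J_a}v_\nu\prod_{i=1}^d\varphi(u_i-\nu_i),\qquad u\in\mathcal{C}_a.
\end{equation}
Substituting \eqref{eq:kernel} shows that, for $u\in\mathcal{C}_a$,
\begin{equation}\label{eq:local}
\mathcal{R}v(u)=\sum_{l\in I_{2L}}\alpha_{a,l}\,\e\Big(\frac{l\cdot u}L\Big),\qquad
\alpha_{a,l}:=\frac{\prod_{i}\mu(l_i/L)}{L^d}\sum_{\nu\in J_a}v_\nu\,\e\Big(-\frac{l\cdot\nu}L\Big).
\end{equation}
On each cell, then, $\mathcal{R}v$ is a trigonometric polynomial on a torus of side $L$, whatever the size of the grid from which the samples came. The patch $J_a$ is a complete residue system modulo $L$. Hence all coefficients $\alpha_{a,l}$ of a cell come from one FFT of size $L^d$ and a scaling. They satisfy $|\alpha_{a,l}|\leq\max_{\nu\in J_a}|v_\nu|$.

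\section{Main Results}\label{sec:results}

We state a sampling theorem in Subsection~\ref{sec:ressamp}, a bound for linear circuits in Subsection~\ref{sec:reslinear}, and a bound in finite precision in Subsection~\ref{sec:resword}. Their proofs occupy the next three sections.

\subsection{A sampling theorem}\label{sec:ressamp}

\begin{theorem}\label{thm:sampling}
Let $n$ and $\mathcal{R}$ be as in Subsection~\ref{sec:operator}. Let $\xi\in\R^d$ satisfy $|\xi_i|\leq1/2-1/n$ for every $i$, and let $v_\nu=\e(\xi\cdot\nu)$. Then
\[
|\mathcal{R}v(u)-\e(\xi\cdot u)|\leq4^{-n},\qquad\forall u\in\R^d.
\]
\end{theorem}

By linearity, $\mathcal{R}$ reproduces any combination of such exponentials with error at most $4^{-n}$ times the $\ell^1$ norm of the coefficients. We have made the window much wider than necessary. Its width will enter the size of our circuits only through $\log L$, and this lets us work close to the Nyquist rate.

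\subsection{Arithmetic complexity}\label{sec:reslinear}

\begin{theorem}\label{thm:linear}
There is an absolute constant $C$ with the following property. Let $d,M\geq1$, let $K\geq2$ be even, and let $N=K^d$. Let $\varepsilon\in(0,1/2]$ and $n\geq\max\{2,\log(1/\varepsilon)\}$. Then
\begin{equation}\label{eq:main}
\NU(K,M,\varepsilon)\leq\DFT\Big(K,\frac{\varepsilon}{4N}\Big)+C^d\Big(\frac{N\log N}{n}+(N+M)\log^2n\Big).
\end{equation}
The same bound holds for the type 1 transform.
\end{theorem}

For fixed $d$ and $\varepsilon\leq1/4$, the choice $n=\log(1/\varepsilon)$ replaces \eqref{eq:classical} by
\[
\mathcal{O}\big(N\log N+(N+M)(\log\log(1/\varepsilon))^2\big).
\]
The constants in these circuits depend on the nodes and may be very large, so Theorem~\ref{thm:linear} concerns exact arithmetic. The next theorem accounts for rounding and for all work that depends on the nodes.

\subsection{Complexity in finite precision}\label{sec:resword}

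\begin{theorem}\label{thm:word}
Fix $d\geq1$ and $\eta>0$. There are a constant $C=C(d,\eta)$ and a deterministic word RAM algorithm with the following property. Let $K,w\geq2$ be powers of two, let $N=K^d$, and suppose $w\geq\log(N+M)$. The algorithm receives $M$ nodes $X$ and a vector $c$ with $\|c\|_{\ell^1}\leq1$, all with $w$ fractional bits. It returns a vector within $2^{-w}$ of $E_Xc$, using at most one radix-two FFT of size $N$ on $\mathcal{O}(w)$-bit numbers and at most
\[
C\big((N+M)w^\eta+w^C\big)
\]
further steps. The same holds for the type 1 transform $E_X^\top c$.
\end{theorem}

Other values of $K$ are handled by padding with zeros, which multiplies $N$ by less than $2^d$.

\subsection{Ramifications of the results}\label{sec:ramifications}

\begin{enumerate}
\item The DFT is a particular type 2 transform. Taking $n=\log(N/\varepsilon)$ in Theorem~\ref{thm:linear} therefore gives a comparison in both directions.

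\begin{corollary}\label{cor:equivalence}
For $M\geq N$ and $\varepsilon\in(0,1/2]$,
\[
\DFT(K,\varepsilon)\leq\NU(K,M,\varepsilon)\leq\DFT\Big(K,\frac\varepsilon{4N}\Big)+C^dM\Big(\log\log\frac N\varepsilon\Big)^2.
\]
\end{corollary}

For $M=N$, fixed $d$, and polynomial accuracy, the two problems are thus equivalent up to $\mathcal{O}(N(\log\log N)^2)$ gates. If $K$ is a power of two, then $(1+o(1))N\log N$ gates suffice. Any faster DFT circuit can be inserted in place of the FFT, which is relevant in view of the $o(N\log N)$ algorithm announced in \cite{OpenAI}.

\item Take $M\leq N$, $w=\Theta(\log N)$, and $\eta<1$ in Theorem~\ref{thm:word}. Then all work outside one FFT takes $o(N\log N)$ steps, while gridding spends on the order of $M\log^dN$ steps on interpolation.

\item The method also covers the \emph{type 3 transform}, in which the frequencies are nonuniform too. The normalization below can be reached by translating and rescaling.

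\begin{corollary}\label{cor:type3}
Fix $d$. Let $x_1,\dots,x_M\in[-1/4,1/4]^d$ and $\omega_1,\dots,\omega_{M'}\in[0,\Omega]^d$. Let $\varepsilon\in(0,1/4]$ and $V=(\Omega+\log^3(1/\varepsilon))^d$. Then a linear circuit of size
\[
\mathcal{O}\big(V\log V+(V+M+M')(\log\log(1/\varepsilon))^2\big)
\]
computes a matrix within $\varepsilon$ of $[\e(\omega_k\cdot x_j)]_{j,k}$.
\end{corollary}

The proof is given in Subsection~\ref{sec:type3}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:sampling}}\label{sec:proofsamp}

We compare \eqref{eq:R} with the sampling series of the regularized kernel
\[
\psi(u):=\frac{\sin\pi u}{\pi u}\,e^{-\pi u^2/n^4}.
\]
This is a Schwartz function, and its Fourier transform is $\mu$. As in \cite{NB}, the partition of unity \eqref{eq:partition} reduces the error of that series to a tail of the window. For the tail we use
\begin{equation}\label{eq:tail}
\int_{|t|\geq s}g(t)\,\mathrm{d}t\leq e^{-\pi n^4s^2},\qquad s\geq0,
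\end{equation}
which follows from $(s+t)^2\geq s^2+t^2$ for $s,t\geq0$.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
We first take $d=1$, and fix $u\in\mathcal{C}_a$. Poisson summation gives
\[
\sum_{\nu\in\Z}\e(\xi\nu)\psi(u-\nu)=\sum_{l\in\Z}\mu(\xi+l)\,\e((\xi+l)u).
\]
The interval $[\xi-1/2,\xi+1/2]$ contains $[-1/n,1/n]$. By \eqref{eq:partition} and \eqref{eq:tail},
\begin{equation}\label{eq:err1}
\Big|\sum_{\nu\in\Z}v_\nu\psi(u-\nu)-\e(\xi u)\Big|\leq2(1-\mu(\xi))\leq2e^{-\pi n^2}.
\end{equation}

Next, let $\tilde v$ be the $L$-periodic sequence that agrees with $v$ on $J_a$. Both sequences have modulus one, and $|u-\nu|\geq L/4=n^3$ for $\nu\notin J_a$. Therefore
\begin{equation}\label{eq:err2}
\begin{split}
\Big|\sum_{\nu\in\Z}(v_\nu-\tilde v_\nu)\psi(u-\nu)\Big|
&\leq4\sum_{t=0}^\infty e^{-\pi(n^3+t)^2/n^4}\\
&\leq4e^{-\pi n^2}\sum_{t=0}^\infty e^{-\pi t^2/n^4}\leq(4+2n^2)e^{-\pi n^2}.
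\end{split}
\end{equation}

By periodicity, $\sum_{\nu\in\Z}\tilde v_\nu\psi(u-\nu)=\sum_{\nu\in J_a}v_\nu\psi_L(u-\nu)$, where
\[
\psi_L(u):=\sum_{m\in\Z}\psi(u+mL)=\frac1L\sum_{l\in\Z}\mu\Big(\frac lL\Big)\e\Big(\frac{lu}L\Big).
\]
For each index $l$ that is missing from $\varphi$, the interval $[l/L-1/2,l/L+1/2]$ lies in $\{|t|\geq1/2\}$. Almost every $t$ belongs to at most $L$ of these intervals. Thus \eqref{eq:tail} yields $|\psi_L-\varphi|\leq e^{-\pi n^4/4}$, and
\begin{equation}\label{eq:err3}
\Big|\sum_{\nu\in J_a}v_\nu\psi_L(u-\nu)-\mathcal{R}v(u)\Big|\leq Le^{-\pi n^4/4}\leq4n^3e^{-\pi n^2}.
\end{equation}
Since $n\geq4$, the bounds \eqref{eq:err1}, \eqref{eq:err2}, \eqref{eq:err3} add up to at most $5n^3e^{-\pi n^2}\leq e^{-n^2}$.

For general $d$, both $\mathcal{R}v(u)$ and $\e(\xi\cdot u)$ are products of their one-dimensional counterparts. Using $d\leq n$ and $n\geq4$, we bound their difference by
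\[
(1+e^{-n^2})^d-1\leq2de^{-n^2}\leq4^{-n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:prooflinear}

We replace $n$ by the least power of two that is at least $\max\{n,d,4\}$. This multiplies $\log n$ by at most $3+\log d$, which the factor $C^d$ absorbs. Theorem~\ref{thm:sampling} now applies, with error $4^{-n}\leq\varepsilon/16$.

Evaluating \eqref{eq:local} separately at each node would cost $(2L)^d$ operations per node. The next lemma evaluates $(2L)^d$ nodes for little more than the cost of one. We prove it in Subsection~\ref{sec:labels}.

\begin{lemma}\label{lem:labels}
Let $B\geq2$ be a power of two, and let $D=B^d$. There is a dense set $U\subset(\C^d)^D$ such that, for every $(y_0,\dots,y_{D-1})\in U$, the matrix $[y_j^l]_{j\in[D],\,l\in[B]^d}$ is computed exactly by a linear circuit of size $C^dD\log^2B$.
\end{lemma}

The matrix depends continuously on the points, and the size bound does not depend on them. Thus, for arbitrary points and every $\delta>0$, a circuit of this size computes the matrix to within $\delta$. We apply this observation to $\mathcal{R}$.

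\begin{proposition}\label{prop:interp}
Let $G_1,\dots,G_d\geq L$ be integers with product $V$, and let $u_1,\dots,u_M\in\prod_i[0,G_i)$. Let $T$ be the $M\times V$ matrix of the map
\[
v\mapsto\big(\mathcal{R}v(u_j)\big)_{j=1}^M,
\]
where $v$ is given on $\prod_i[G_i]$ and extended periodically. Each row of $T$ has $\ell^1$ norm at most $L^d$. For every $\delta>0$, a linear circuit of size $C^d(V+M)\log^2n$ computes a matrix within $\delta$ of $T$.
\end{proposition}

\begin{proof}
The bound on the rows follows from \eqref{eq:R} and $|\varphi|\leq1$.

Set $B=2L$ and $D=B^d$. The number of cells that meet $\prod_i[0,G_i)$ is
\[
\prod_{i=1}^d\lceil2G_i/L\rceil\leq3^dV/L^d.
\]
By (F1), the coefficients \eqref{eq:local} of one cell cost at most $L^d\log L^d+D$ gates. All cells together cost at most $C^dV\log n$.

We divide the nodes of each cell into \emph{batches} of $D$ nodes, filling the last batch with dummy nodes. The total number $Q$ of batches satisfies
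\begin{equation}\label{eq:batches}
QD\leq6^dV+M.
\end{equation}
For $u\in\mathcal{C}_a$ and $y:=(\e(u_i/L))_{i=1}^d$, formula \eqref{eq:local} becomes
\begin{equation}\label{eq:shifted}
\mathcal{R}v(u)=\e(-\mathbf{1}\cdot u)\sum_{l\in[B]^d}\alpha_{a,l-L\mathbf{1}}\,y^l.
\end{equation}
Lemma~\ref{lem:labels} evaluates this expression on a batch, to any prescribed accuracy, with $C^dD\log^2B$ gates. Since $\log B\leq C\log n$, the claim follows from \eqref{eq:batches}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By (F3), it suffices to treat the type 2 transform.

Suppose first that $K<nL$. Let $B$ be the least power of two with $B\geq K$, and let $D=B^d\leq2^dN$. Up to the factor $\e(-K\mathbf{1}\cdot x/2)$, the function $f(x)$ is a polynomial of degree less than $B$ in each of the variables $\e(x_i)$. We apply Lemma~\ref{lem:labels} to $\lceil M/D\rceil$ batches. As $B<8n^4$, this costs at most $C^d(N+M)\log^2n$ gates.

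Now suppose that $K\geq nL$, and put $h:=\lceil K/n\rceil$, so that $L\leq h\leq2K/n$. We split $\{-K/2,\dots,K/2-1\}$ into the central interval $\{|k|\leq K/2-h\}$ and two end intervals of at most $h$ integers each. Taking products splits $I_K$ into one central box and $3^d-1$ outer boxes. We evaluate the corresponding parts of $f$ separately and add them, at a cost of $3^dM$ gates. Each column of $E_X$ belongs to exactly one box, so it is enough to achieve error $\varepsilon$ on each box.

For the central box, take $G_i=K$ and $u_j=Kx_j$ in Proposition~\ref{prop:interp}. Its frequencies satisfy $|k_i/K|\leq1/2-1/n$. Let $F$ be the DFT matrix restricted to these columns. By Theorem~\ref{thm:sampling}, the product $TF$ is within $\varepsilon/16$ of the corresponding columns of $E_X$. The rows of $T$ have $\ell^1$ norm at most $L^d\leq N$. Replacing $F$ by a matrix within $\varepsilon/(4N)$ therefore adds an error of at most $\varepsilon/4$. We then replace $T$ by the circuit of Proposition~\ref{prop:interp}, with $\delta$ so small that the total error stays below $\varepsilon$. The size is at most
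\begin{equation}\label{eq:central}
\DFT\big(K,\varepsilon/(4N)\big)+C^d(N+M)\log^2n.
\end{equation}

For an outer box, let $\kappa$ be its lowest corner, and write the corresponding part of $f$ as $\e(\kappa\cdot x)f_\kappa(x)$. If the $i$th side is an end interval, let $G_i$ be the least power of two that is at least $4h$. Otherwise, let $G_i$ be the least power of two that is at least $4K$. Then $G_i\geq L$, and the frequencies of $f_\kappa$ satisfy $0\leq k_i/G_i\leq1/4\leq1/2-1/n$. At least one side is an end interval, so
\[
V=\prod_iG_i\leq8^dhK^{d-1}\leq2\cdot8^dN/n.
\]
We compute the samples $f_\kappa(\nu_1/G_1,\dots,\nu_d/G_d)$ exactly by (F1). We then apply Proposition~\ref{prop:interp} at the points $u_j=(G_ix_{j,i})_{i=1}^d$ and multiply by $\e(\kappa\cdot x_j)$. Theorem~\ref{thm:sampling} shows that the error is below $\varepsilon$ when $\delta$ is small. The size is at most
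\begin{equation}\label{eq:outer}
V\log V+C^d(V+M)\log^2n\leq C^d\Big(\frac{N\log N}n+(N+M)\log^2n\Big).
\end{equation}
Adding \eqref{eq:central} and the $3^d-1$ contributions \eqref{eq:outer} gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:labels}}\label{sec:labels}

We give the point $y_j$ the label $t_j:=\e(j/D)$. The input is a polynomial $P_0(y)$ of degree less than $B$ in each variable. We will convert it into a polynomial in $t$ alone, without changing its values at the labeled points $(y_j,t_j)$.

\paragraph{The set $U$.} For $\gamma\in[B]$, put $\tau_\gamma:=\lceil D/(\gamma+1)^d\rceil$. Let $\mathcal{P}_\gamma$ be the space of polynomials in $(y,t)$ of degree at most $\gamma$ in each coordinate of $y$ and of degree less than $\tau_\gamma$ in $t$. Let $U$ consist of the configurations for which the map
\begin{equation}\label{eq:onto}
\mathcal{P}_\gamma\to\C^D,\qquad\rho\mapsto\big(\rho(y_j,t_j)\big)_{j\in[D]},
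\end{equation}
is surjective for every $\gamma\in[B]$.

To see that $U$ is dense, fix $\gamma$ and partition $[D]$ into at most $(\gamma+1)^d$ classes of size at most $\tau_\gamma$. Assign distinct points of $\{0,\dots,\gamma\}^d$ to the classes, and place each $y_j$ at the point of its class. For a given $j$, a tensor-product Lagrange polynomial in $y$ selects the class of $j$. A Lagrange polynomial in $t$ selects $j$ within that class, because the labels are distinct. Their product lies in $\mathcal{P}_\gamma$, so \eqref{eq:onto} is surjective for this configuration. Hence some $D\times D$ minor of \eqref{eq:onto} is a nonzero polynomial in $(y_0,\dots,y_{D-1})$. The product of these minors over $\gamma$ is a nonzero polynomial, and $U$ contains the complement of its zero set.

\paragraph{Exchanging coordinates for labels.} Fix a configuration in $U$. Set $b_0:=B-1$ and $b_{r+1}:=\lfloor3b_r/4\rfloor$, and let $R$ be the first index with $b_R=0$. For $r<R$ we have $b_r\geq1$, and so
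\begin{equation}\label{eq:shrink}
b_{r+1}+1\leq\tfrac78(b_r+1).
\end{equation}
In particular, $R\leq C\log B$.

Let $r<R$, and suppose that $P_r(y,t)$ has degree at most $b_r$ in each coordinate of $y$. Put $h_r:=\lfloor b_r/2\rfloor+1$ and $\gamma_r:=\lfloor b_r/4\rfloor$. Since $2h_r>b_r$, grouping the monomials gives
\[
P_r=\sum_{s\in\{0,1\}^d}y^{h_rs}P_{r,s},
\]
where each $P_{r,s}$ has degree less than $h_r$ in each coordinate of $y$. By \eqref{eq:onto}, there are $\rho_{r,s}\in\mathcal{P}_{\gamma_r}$ with
\[
\rho_{r,s}(y_j,t_j)=y_j^{h_rs},\qquad\forall j\in[D].
\]
These polynomials depend on the configuration but not on $P_0$. We define
\begin{equation}\label{eq:reshape}
P_{r+1}:=\sum_{s\in\{0,1\}^d}\rho_{r,s}P_{r,s}.
\end{equation}
Then $P_{r+1}$ depends linearly on $P_r$ and agrees with it at every labeled point. Its degree in each coordinate of $y$ is at most $\lfloor b_r/2\rfloor+\lfloor b_r/4\rfloor\leq b_{r+1}$. After $R$ rounds, $P_R$ is a polynomial in $t$ alone, and
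\begin{equation}\label{eq:final}
P_0(y_j)=P_R(\e(j/D)),\qquad\forall j\in[D].
\end{equation}

\paragraph{The size of the circuit.} Since $4(\gamma_r+1)\geq b_r+1$, round $r$ increases the degree in $t$ by at most
\[
\tau_{\gamma_r}-1\leq\frac D{(\gamma_r+1)^d}\leq\frac{4^dD}{(b_r+1)^d}.
\]
By \eqref{eq:shrink}, these bounds grow geometrically with ratio at least $8/7$. Summing them gives
\[
\deg_tP_{r+1}\leq\frac{8\cdot4^dD}{(b_r+1)^d},
\]
and the same bound holds for each product in \eqref{eq:reshape}. As $(b_r+1)^d\leq D$, the exponents of each product lie in a box of at most
\[
(b_r+1)^d\Big(1+\frac{8\cdot4^dD}{(b_r+1)^d}\Big)\leq9\cdot4^dD
\]
points. By (F2), the $2^d$ products and their sum cost at most $C^dD\log B$ gates. The $R$ rounds therefore cost at most $C^dD\log^2B$.

Finally, we reduce $P_R$ modulo $t^D-1$ with at most $9\cdot4^dD$ additions. One FFT of size $D$ then returns the values \eqref{eq:final}. \qed

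\begin{remark}
The construction is effective. Almost every perturbation of a configuration lies in $U$, and each $\rho_{r,s}$ is found by solving $D$ linear equations. In Theorem~\ref{thm:linear} we have $D=n^{\mathcal{O}(d)}$, so no large linear system has to be solved.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:type3}}\label{sec:type3}

Let $n$ be the least power of two that is at least $\max\{4,d,\log(1/\varepsilon)\}$, and let $K$ be the least even integer that is at least $\Omega+2L$. Then $K^d=\mathcal{O}(V)$. Put $u_k:=\omega_k+L\mathbf{1}$. The patch of the cell containing $u_k$ lies in $[K]^d$. Let $T$ be the matrix of Proposition~\ref{prop:interp} for these points and $G_i=K$, and let $E:=[\e(x_j\cdot\nu)]_{j\leq M,\,\nu\in[K]^d}$.

Theorem~\ref{thm:sampling}, applied with $\xi=x_j$, shows that $ET^\top$ is within $\varepsilon/16$ of $[\e(x_j\cdot u_k)]_{j,k}$. This is the required matrix up to a factor of modulus one in each row. Up to such factors, $E$ is a type 2 matrix. We compute it to within $\varepsilon/(4L^d)$ by Theorem~\ref{thm:linear}, which changes $ET^\top$ by at most $\varepsilon/4$ in each entry. Here $\log(4L^d/\varepsilon)=\mathcal{O}(n)$. We compute $T^\top$ to sufficient accuracy by Proposition~\ref{prop:interp} and (F3). The sizes add up to the stated bound. \qed

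\section{Proof of Theorem~\ref{thm:word}}\label{sec:proofword}

We keep the reduction of Section~\ref{sec:prooflinear} and change the treatment of the batches. The aim is to process every batch by one Boolean circuit that takes the nodes as part of its input. Lemma~\ref{lem:slice} then handles $w$ batches at a time. In this section, constants may depend on $d$, on $\eta$, and on the integer $q$ below.

\begin{lemma}\label{lem:modular}
Fix $d,q\geq1$. Let $B\geq2$ be a power of two, let $D=B^d$, and let $p\geq\log D$ be an integer. There is a Boolean circuit of size
\[
CB^{3/q}Dp\log^C(Dp),
\]
constructible in time $C(Dp)^C$, with the following property. Its inputs are $\theta_0,\dots,\theta_{D-1}\in[0,1)^d$ and a vector $v\in\C^D$ with entries of modulus at most $2$, all with $p$ fractional bits. Its output is within $2^{-p}$ of $Yv$, where
\[
Y:=\big[\e(l\cdot\theta_j)\big]_{j\in[D],\,l\in[B]^d}.
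\]
The same holds for $Y^\top v$.
\end{lemma}

We postpone the proof to Subsection~\ref{sec:modular}.

\begin{proof}[Proof of Theorem~\ref{thm:word}]
After multiplying $w$ by a constant, we may assume $w\geq\max\{4,d\}$. We take $n=w$ and follow the proof of Theorem~\ref{thm:linear}.

If $K\geq nL$, the type 2 algorithm performs the following steps for each of the $3^d$ boxes, with $\kappa=0$ for the central box.
\begin{enumerate}
\item Compute the samples on the grid of the box by an FFT.
\item Compute the coefficients \eqref{eq:local} of each cell.
\item Distribute the nodes into cells by bucket sort, form the batches, and give each batch a copy of the coefficients of its cell.
\item Apply the matrix $Y$ of each batch, with $B=2L$ and $\theta_j=u_j/L$ modulo $1$.
\item Multiply the value at $x_j$ by $\e(\kappa\cdot x_j-\mathbf{1}\cdot u_j)$, in accordance with \eqref{eq:shifted}, and add it to the output.
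\end{enumerate}
If $K<nL$, we give each of $\lceil M/N\rceil$ batches a copy of $c$. We then perform Steps 4 and 5 with $B=K$, $\theta_j=x_j$, and the factor $\e(-K\mathbf{1}\cdot x_j/2)$. In both cases, the number $Q$ of batches satisfies $QD\leq C(N+M)$, and $B\leq4w^4$.

With exact arithmetic, Theorem~\ref{thm:sampling} shows that these steps compute a matrix within $4^{-w}$ of $E_X$. For the type 1 transform we form the same batches and apply the transposed maps in reverse order. Copying then becomes addition, and $Y$ becomes $Y^\top$. Since $\|c\|_{\ell^1}\leq1$, the error in each output is at most $4^{-w}$ for either type.

We now carry out the steps with $p=Cw$ fractional bits. The numbers $G_i$ and $L$ are powers of two, so the cells, the $\theta_j$, and the arguments in Step 5 are found exactly in $\mathcal{O}(1)$ steps per node. An FFT of size $V$ amplifies an error in an intermediate value by at most $V$, and a matrix $Y$ amplifies it by at most $D$. The copying and adding steps amplify it by $\mathcal{O}(N+M)$, and the scalings do not amplify it. All these factors are $2^{\mathcal{O}(w)}$, as are the intermediate values and the number of roundings. A large enough constant $C$ therefore makes the total rounding error at most $2^{-w-1}$. For either type, the exact inputs of Step 4 have modulus at most one, so the computed ones satisfy the hypothesis of Lemma~\ref{lem:modular}. The total error is at most $2^{-w}$.

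It remains to count the steps. The numbers $\mu(l/L)$ and the required primitive roots of unity are computed from Taylor series in $w^{\mathcal{O}(1)}$ steps. The other roots of unity take $\mathcal{O}(N)$ multiplications. Step 1 is one FFT of size $N$ for the central box. For the outer boxes it costs $\mathcal{O}(N\log N/w)=\mathcal{O}(N)$. Step 2 costs $\mathcal{O}(N\log w)$, and Step 3 costs $\mathcal{O}(N+M)$. By Proposition~\ref{prop:boolean}(c) and Lemma~\ref{lem:slice}, Step 5 costs $\mathcal{O}(M\log^Cw+w^C)$.

For Step 4, choose $q\geq24/\eta$, so that $B^{3/q}\leq Cw^{\eta/2}$. The circuit of Lemma~\ref{lem:modular} is constructed once, in $w^{\mathcal{O}(1)}$ steps, and its size is at most $CDw^{1+\eta/2}\log^Cw$. Lemma~\ref{lem:slice} evaluates it on all batches in
\[
C\Big(\frac Qw+1\Big)Dw^{1+\eta/2}\log^Cw\leq C\big((N+M)w^\eta+w^C\big)
\]
steps. This completes the proof.
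\end{proof}

\subsection{Proof of Lemma~\ref{lem:modular}}\label{sec:modular}

The argument follows the method of \cite{KU}. We give it in full because we need a Boolean circuit, complex inputs, and both $Y$ and $Y^\top$.

\paragraph{Lowering the degree.} Let $b$ be the least power of two with $b^q\geq B$, and put $m:=qd$. Then $b\leq2B^{1/q}$ and $D\leq b^m\leq2^mD$. Writing each coordinate of $l\in[B]^d$ in base $b$ gives a vector of digits $\lambda(l)\in[b]^m$, and
\[
\e(l\cdot\theta_j)=z_j^{\lambda(l)},\qquad z_j:=\big(\e(b^r\theta_{j,i})\big)_{1\leq i\leq d,\ r\in[q]}.
\]

Put $p':=p+\lceil\log(Dmb)\rceil+5=\mathcal{O}(p)$. By Proposition~\ref{prop:boolean}(c), we compute vectors $Z_j\in\Z[\mathrm{i}]^m$ such that $2^{-p'}Z_j$ is within $2^{2-p'}$ of $(1-2^{2-p'})z_j$. The entries of $2^{-p'}Z_j$ then lie in the closed unit disc and are within $2^{3-p'}$ of those of $z_j$. Each monomial has total degree less than $mb$. Replacing $z_j$ by $2^{-p'}Z_j$ thus changes each entry of $Yv$ or $Y^\top v$ by at most
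\[
2D\cdot mb\cdot2^{3-p'}\leq2^{-p-1}.
\]
The new matrix is $H:=[Z_j^{\lambda(l)}]_{j,l}$ with its columns scaled by fixed powers of two. It therefore suffices to compute $Hv'$ or $H^\top v'$ exactly, where $v'$ is a vector of Gaussian integers with $\mathcal{O}(bp)$ bits, and then to rescale and round to $p+2$ fractional bits. The exact results also have $\mathcal{O}(bp)$ bits.

\paragraph{Two modular reductions.} By the prime number theorem for arithmetic progressions, there is $\Lambda_1=\mathcal{O}(bp)$ such that the product of the primes $\ell\leq\Lambda_1$ with $\ell\equiv1\pmod4$ exceeds twice the modulus of every possible result. For each such $\ell$, fix $\iota$ with $\iota^2\equiv-1\pmod\ell$. The two homomorphisms $\Z[\mathrm{i}]\to\Z/\ell\Z$ given by $\mathrm{i}\mapsto\pm\iota$ determine real and imaginary parts modulo $\ell$. By the Chinese remainder theorem, it is enough to solve the problem under each of these homomorphisms. There are at most $2\Lambda_1$ of them.

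For each homomorphism, we lift the images of $Z_j$ and $v'$ to integers in $[\ell]$. This gives a problem of the same form over $\Z$, whose results lie between $0$ and $D\Lambda_1^{mb+1}$. They have $\mathcal{O}(b\log(bp))$ bits. Hence they are determined by their residues modulo the primes $\ell'\leq\Lambda_2$, for some $\Lambda_2$ with
\[
b\leq\Lambda_2=\mathcal{O}(b\log(bp)).
\]
We are left with at most $2\Lambda_1\Lambda_2$ problems over small prime fields. By Proposition~\ref{prop:boolean}(a) and (b), all reductions and reconstructions together have size $\mathcal{O}(D\Lambda_1\Lambda_2\log^C(Dp))$.

\paragraph{Evaluation over a small field.} Fix a prime $\ell'\leq\Lambda_2$, and let $A:=[z^r]_{z\in[\ell'],\,r\in[b]}$, with $0^0=1$. Modulo $\ell'$, multiplication by $H$ consists of three operations. First, we place the entry with index $l$ at position $\lambda(l)\in[b]^m$ and fill the other positions with zeros. Second, we apply $A^{\otimes m}$, which gives a table indexed by $[\ell']^m$. Third, we read this table at the $D$ addresses given by the reduced vectors $Z_j$.

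The first operation is fixed wiring. The second, or its transpose, is applied along one axis at a time and takes $\mathcal{O}(\Lambda_2^{m+1})$ operations modulo $\ell'$. The third and its transpose are the two tasks of Proposition~\ref{prop:boolean}(d). Since $D\leq\Lambda_2^m$, each small problem has a circuit of size $\mathcal{O}(\Lambda_2^{m+1}\log^C(Dp))$.

The total size is therefore at most
\[
C\Lambda_1\Lambda_2^{m+2}\log^C(Dp)\leq Cb^{m+3}p\log^C(Dp)\leq CB^{3/q}Dp\log^C(Dp).
\]
The primes, the numbers $\iota$, and the matrices $A$ do not depend on the inputs. They can be found in time polynomial in $Dp$, so the circuit can be constructed in the stated time. \qed

\section{Discussion}\label{sec:discussion}

We have shown that the factor $\log^d(1/\varepsilon)$ in the cost of the NUFFT can be removed by evaluating nearby nodes together. Regularized sampling moves each cell of nodes to a torus of polylogarithmic size. After that, the width of the window contributes very little to the cost. We can therefore use a window wide enough to sample the central frequencies on the original grid, which leaves one DFT of size $N$ as the main expense.

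These are asymptotic results, and we do not claim that the algorithms outperform gridding in double precision. The circuits of Theorem~\ref{thm:linear} may be badly conditioned, and the constants in Theorem~\ref{thm:word} grow quickly as $\eta$ decreases. A version of Lemma~\ref{lem:labels} with constants of moderate size would be the natural next step toward an implementation. The assignment of labels to nodes is arbitrary in our proof, and a careful assignment might help.

It is also open whether the factor $(\log\log(1/\varepsilon))^2$ can be removed. For $d=1$, $M=N$, and $\varepsilon=2^{-N}$, our bound is the classical $\mathcal{O}(N\log^2N)$ cost of univariate multipoint evaluation \cite{BM}. An improvement that holds at all accuracies would thus be a faster method for that problem at exponentially small error.

\appendix

\section{Proofs of Propositions~\ref{prop:barrier}, \ref{prop:boolean} and Lemma~\ref{lem:slice}}\label{sec:appendix}

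\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Take the nodes $a/(\sigma Kr)$, $a\in[r]^d$, and consider the columns with frequencies $\lfloor K/r\rfloor b-K\mathbf{1}/2$, $b\in[r]^d$. Up to factors of modulus one in the rows, this submatrix $A$ of $E_X$ is the $d$th tensor power of the Vandermonde matrix of the points
\[
\zeta_j:=\e\Big(\frac{j\lfloor K/r\rfloor}{\sigma Kr}\Big),\qquad j\in[r].
\]
Since $K/(2r)\leq\lfloor K/r\rfloor\leq K/r$, these points lie on a quarter of the circle and are at least $2/(\sigma r^2)$ apart. The coefficients of each of their Lagrange polynomials thus have $\ell^1$ norm at most $(\sigma r^2)^{r-1}$. It follows that the absolute values of the entries of $A^{-1}$ sum to at most $(\sigma r^2)^{rd}$.

If the entries of $\Delta$ have modulus at most $\varepsilon$, then $\|A^{-1}\Delta\|_{\ell^1\to\ell^1}\leq(\sigma r^2)^{rd}\varepsilon<1$. Hence $A+\Delta$ is invertible.
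\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boolean}]
Tasks (a), (b), and (c) take time $s\log^{\mathcal{O}(1)}s$ on a multitape Turing machine \cite{SS,BM,Brent}. By \cite{PF}, a computation of length $t$ has an oblivious simulation of length $\mathcal{O}(t\log t)$. This gives a Boolean circuit of that size, which can be written down in polynomial time.

For (d), create one record for each table position and one for each address $z_j$, and tag each record with its original position. Sort the records by address with a sorting network \cite{Batcher}. To read the table, put the table record first among records with equal addresses, and copy its value forward in one pass. To form sums, put the table record last, and keep a running sum that restarts at each new address. A second sort returns the records to their original positions. The tags and the networks contribute only logarithmic factors.
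\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
We use bit slicing \cite{Biham}. Divide the inputs into $\lceil Q/w\rceil$ groups of at most $w$. A $w\times w$ bit matrix, stored with one row per word, can be transposed in $\mathcal{O}(w\log w)$ steps. Indeed, at each of the $\log w$ dyadic scales, masks and shifts exchange all off-diagonal blocks in $\mathcal{O}(w)$ steps.

After at most $\lceil S/w\rceil$ such transpositions, each input wire of the circuit is represented by one word, which holds its value for every member of the group. Each gate is then evaluated for the whole group in $\mathcal{O}(1)$ bitwise operations, and the outputs are transposed back. The cost is $\mathcal{O}(S\log w)$ per group.
\end{proof}

\end{document}
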